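# A short complexity proof for block coordinate descent under Hölder continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the complexity bound of Amaral, Andreani, Secchin and Silva for block coordinate descent with quadratic regularization. The assumptions are theirs: a blockwise Hölder upper bound with smallest exponent $\beta$, bounded model matrices, and objective values bounded below. The method stops after $\mathcal O(\epsilon^{-2/\beta})$ iterations, or $\mathcal O(\epsilon^{-(\beta+1)/\beta})$ if its descent test involves only the tolerance. The proof treats each trial step as a perturbed gradient step and expands one square. It never uses the decrease of the quadratic model, so this requirement can be deleted from the method. Our estimates hold for every initial regularization parameter $\sigma_0\ge1$. They imply the original explicit iteration bound when $\sigma_0$ obeys an upper bound that the original proof uses tacitly. An example shows that some such restriction is necessary.

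**Keywords:** Block coordinate descent, inexact gradient steps, Hölder continuity, worst-case complexity

## 1 Introduction

We are concerned with the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\mathbb R^n, \tag{1}$$

for a continuously differentiable function $f$ that need not be convex. A block coordinate descent (BCD) method changes one group of variables at a time. The question is how many such changes are needed to reach a point with $\|\nabla f(x)\|_\infty\le\epsilon$.

For methods that update all variables together, the order $\epsilon^{-(\beta+1)/\beta}$ is well known when the gradient is Hölder continuous with exponent $\beta$. In [10], it was obtained for gradient descent, and in [3, 5] for regularization methods. In [7], a universal gradient method is analyzed under more general curvature bounds. The arguments in [7, 10] concern exact gradient steps, with no model matrix. In [2], a BCD method with quadratic regularization is studied under Lipschitz conditions.

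In [1], Amaral, Andreani, Secchin and Silva introduced a BCD method with free choice of blocks, inexact steps, and a test that accepts either of two kinds of decrease. Their main result [1, Theorem 6] bounds the number of outer iterations by $\mathcal O(\epsilon^{-2/\beta})$. Theorems 7 and 8 there count function evaluations and improve the exponent for the test based on the tolerance alone. The proof derives descent from a model decrease condition and step lengths from a residual condition. In [8], the method is extended to several objectives, retaining both conditions and the outline of that proof.

In this work, we derive both descent and step lengths from the residual condition. It implies $\|g+2\sigma s\|\le c\|s\|$, where $g$ is the partial gradient, $s$ is the step, $\sigma$ is the regularization parameter and $c$ is a constant. For large $\sigma$, the square of this inequality reads

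$$\langle g,s\rangle+\frac\sigma2\|s\|^2\le-\frac{\|g\|^2}{4\sigma},$$

and the left-hand side is an upper bound for the change in $f$.

The tools are not new. Expanding the square of a relative error is familiar from hybrid proximal methods [9] and from descent lemmas for inexact gradients [4]. A residual condition alone is used for a Gauss–Newton method in [6, Section 4]. Bounding $\sigma$ and then summing the decreases is the standard scheme of [3, 5]. The lower bound on the step, and its use to control the Hölder remainder, are as in [1]. Our contribution is to combine these tools into a shorter proof of the theorem of [1]. No external result is needed.

### 1.1 Summary of contributions

Under the assumptions of [1], restated as Assumptions 1–3 below, we obtain the following:

- one descent lemma and one count give the iteration and evaluation bounds for both tests (Lemma 2 and Theorem 3);
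- neither model decrease nor symmetry of the model matrices is needed, and without the former a trial step always exists (Lemma 1);
- the bounds hold for all $\sigma_0\ge1$ and, unlike those of [1], stay finite as the descent parameter $\alpha$ tends to $1$;
- the explicit bound of [1, Theorem 6] follows under the condition $\sigma_0\le2\sigma_{\max}$ implicit in its proof (Corollary 4). That bound is false for unrestricted $\sigma_0$ (Remark 1).

### 1.2 Notation and organization

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_\infty$ for the sup-norm. The variables are partitioned into $q$ blocks of sizes $n_1,\dots,n_q$. The columns of $U_i\in\mathbb R^{n\times n_i}$ are the coordinate vectors of block $i$, and $\nabla_{(i)}f=U_i^T\nabla f$.

Section 2 states the method and proves the descent lemma. Section 2.1 contains the complexity theorem and its comparison with [1]. Section 3 concludes.

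## 2 BCD with quadratic regularization

The method is stated in Algorithm 1. An *outer iteration* is an accepted step.

---

**Algorithm 1** BCD with quadratic regularization

The data are $x^0\in\mathbb R^n$, $\alpha,\epsilon\in(0,1)$, $\theta>0$, $\sigma_0\ge1$ and $f_{\rm est}\in[-\infty,\infty)$. Set $k\leftarrow0$ and $\sigma\leftarrow\sigma_0$.

**Step 1:** Stop if $f(x^k)\le f_{\rm est}$.

**Step 2:** Inspect the blocks in any order until an index $i$ with $\|\nabla_{(i)}f(x^k)\|_\infty>\epsilon$ is found. If there is none, stop; in this case $\|\nabla f(x^k)\|_\infty\le\epsilon$.

**Step 3:** Put $g=\nabla_{(i)}f(x^k)$ and choose a matrix $B=B_{(i)}(x^k)\in\mathbb R^{n_i\times n_i}$.

**Step 4:** Put $x^{\rm trial}=x^k+U_is$, where $s\in\mathbb R^{n_i}$ is any vector satisfying

$$\|g+Bs+2\sigma s\|\le\theta\|s\|. \tag{2}$$

**Step 5:** If

$$f(x^k)-f(x^{\rm trial})\ge\alpha\min\left\{\frac{\epsilon^2}{16\sigma},\ \|s\|^2\right\}, \tag{3}$$

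set $x^{k+1}=x^{\rm trial}$, $k\leftarrow k+1$, and return to Step 1. If not, set $\sigma\leftarrow2\sigma$ and return to Step 4.

---

We also treat the variant in which (3) is replaced by the tolerance test

$$f(x^k)-f(x^{\rm trial})\ge\frac{\alpha\epsilon^2}{16\sigma}. \tag{4}$$

The method of [1] requires, in addition, that $B$ be symmetric and that

$$\langle g,s\rangle+\tfrac12\langle Bs,s\rangle+\sigma\|s\|^2\le0. \tag{5}$$

Every run of that method is therefore a run of Algorithm 1, and our bounds apply to it.

**Lemma 1.** *A vector $s$ satisfying (2) always exists.*

*Proof.* Let $H=B+2\sigma I$. If $H$ is invertible, take $s=-H^{-1}g$. Otherwise, take $s\in\ker H$ with $\|s\|=\|g\|/\theta$. □

Existence can fail if (5) is also imposed. For $n_i=1$, $g=\sigma=\theta=1$ and $B=-10$, condition (2) means $1/9\le s\le1/7$, and the left-hand side $s-4s^2$ of (5) is positive on this interval. In [8], the difficulty is avoided by making $B+2\sigma I$ positive definite.

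**Assumption 1.** *Each block $i$ has constants $L_i>0$ and $\beta_i\in(0,1]$ for which*

$$f(x+U_is)\le f(x)+\langle\nabla_{(i)}f(x),s\rangle+L_i\|s\|^{1+\beta_i}\qquad(x\in\mathbb R^n,\ s\in\mathbb R^{n_i}).$$

**Assumption 2.** *All matrices chosen in Step 3 satisfy $\|B\|\le\overline B$, for a constant $\overline B\ge1$.*

Let $\beta=\min_i\beta_i$. The analysis uses a single threshold,

$$\hat\sigma=\max\left\{\frac{\sigma_0}2,\ \ \frac{\overline B+\theta}{\sqrt2},\ \ \max_i\frac\epsilon4\left(\frac{8L_i}\epsilon\right)^{1/\beta_i}\right\}=\mathcal O\big(\epsilon^{\frac{\beta-1}\beta}\big). \tag{6}$$

**Lemma 2.** *Under Assumptions 1 and 2, every trial step satisfies*

$$\|s\|>\frac{\epsilon}{4\max\{\sigma,\hat\sigma\}}. \tag{7}$$

*If $\sigma\ge\hat\sigma$, then also*

$$f(x^k)-f(x^{\rm trial})\ge\frac{\|g\|^2}{4\sigma}>\frac{\epsilon^2}{4\sigma}, \tag{8}$$

*so the trial point passes both (3) and (4).*

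*Proof.* By (2) and Assumption 2,

$$\|g+2\sigma s\|\le(\overline B+\theta)\|s\|\le\sqrt2\,\hat\sigma\|s\|. \tag{9}$$

Hence $\epsilon<\|g\|\le(2\sigma+\sqrt2\,\hat\sigma)\|s\|$, which gives (7).

Let $\sigma\ge\hat\sigma$. Then (9) gives $\|g+2\sigma s\|^2\le2\sigma^2\|s\|^2$. Expanding and dividing by $4\sigma$, we get

$$\langle g,s\rangle+\frac\sigma2\|s\|^2\le-\frac{\|g\|^2}{4\sigma}. \tag{10}$$

Put $h=\epsilon/(4\sigma)$. We have $\|s\|>h$ by (7), and $L_ih^{\beta_i}\le\epsilon/8=\sigma h/2$ by the last entry of (6). Since $\beta_i\le1$,

$$L_i\|s\|^{1+\beta_i}\le L_ih^{\beta_i-1}\|s\|^2\le\frac\sigma2\|s\|^2.$$

By Assumption 1, the left-hand side of (10) is therefore at least $f(x^{\rm trial})-f(x^k)$. This proves (8). □

### 2.1 Convergence and complexity analysis

**Assumption 3.** *There is $\underline f\in\mathbb R$ such that every iterate satisfies $f(x^k)\ge\underline f$.*

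Write $\Delta=\max\{0,\ f(x^0)-\max\{\underline f,f_{\rm est}\}\}$.

**Theorem 3.** *Let Assumptions 1–3 hold. Put $p=2$ if test (3) is used and $p=1$ if test (4) is used. Then Algorithm 1 stops after*

$$K\le\left\lceil\frac{16\,\hat\sigma^p\Delta}{\alpha\epsilon^2}\right\rceil \tag{11}$$

*outer iterations and at most $1+K+\log_2(2\hat\sigma/\sigma_0)$ evaluations of $f$. In particular, both counts are $\mathcal O(\epsilon^{-2/\beta})$ for test (3) and $\mathcal O(\epsilon^{-(\beta+1)/\beta})$ for test (4).*

*Proof.* By Lemma 2, $\sigma$ is doubled only when $\sigma<\hat\sigma$. Since $1\le\sigma_0\le2\hat\sigma$, we have $1\le\sigma\le2\hat\sigma$ throughout. Thus at most $\log_2(2\hat\sigma/\sigma_0)$ trial points are rejected in the whole run.

Every accepted step lowers $f$ by at least $\delta=\alpha\epsilon^2/(16\hat\sigma^p)$. Indeed, if $\sigma\ge\hat\sigma$, the decrease exceeds $\epsilon^2/(8\hat\sigma)\ge\delta$, by (8) and $2\hat\sigma\ge1$. If $\sigma<\hat\sigma$, the test itself gives the claim, because $1\le\sigma<\hat\sigma\le\hat\sigma^p$ and, by (7), $\|s\|^2>\epsilon^2/(16\hat\sigma^2)$.

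If $x^{k+1}$ is generated, then $f(x^k)>f_{\rm est}$ and $f(x^k)>f(x^{k+1})\ge\underline f$. Hence

$$k\delta\le f(x^0)-f(x^k)<\Delta,$$

so $k+1\le\lceil\Delta/\delta\rceil$, which is (11). Finally, $f$ is evaluated at $x^0$ and once per trial point. The orders follow from (6). □

This completes the complexity proof. To compare it with the explicit bounds of [1], we recall the constants used there:

$$M=\max\left\{\frac{\overline B+\theta}2,\ \max_i\left[\frac{\overline B/2+2\cdot4^{1-\beta_i}L_i}{1-\alpha}\right]^{1/\beta_i}\right\},\qquad\sigma_{\max}=M\epsilon^{\frac{\beta-1}\beta},$$

together with $\eta=64M^2$ and $\tilde\eta=32M$. In the notation of [1], $M=\max_i\underline\sigma_i(1)$. Up to rounding, the leading terms in [1, Theorems 6–8] are

$$T_2=\frac{\Delta\eta}\alpha\,\epsilon^{-\frac2\beta}\quad\text{for test (3)},\qquad T_1=\frac{\Delta\tilde\eta}\alpha\,\epsilon^{-\frac{\beta+1}\beta}\quad\text{for test (4)}.$$

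**Corollary 4.** *Let Assumptions 1–3 hold and let $\sigma_0\le2\sigma_{\max}$. Then $K\le\lceil2^{-p/2}T_p\rceil$, and $f$ is evaluated at most $2^{-p/2}T_p+\log_2(2\sigma_{\max}/\sigma_0)+5/2$ times. In particular, for test (3) we have the bound of [1, Theorem 6]:*

$$K\le\left\lceil\frac{\Delta\eta}\alpha\right\rceil\epsilon^{-\frac2\beta}. \tag{12}$$

*Proof.* Since $\epsilon<1$, we have $M\le\sigma_{\max}$ and

$$\frac\epsilon4\left(\frac{8L_i}\epsilon\right)^{1/\beta_i}=\big(2\cdot4^{1-\beta_i}L_i\big)^{1/\beta_i}\,\epsilon^{1-1/\beta_i}\le\sigma_{\max}.$$

Thus $\hat\sigma\le\sqrt2\,\sigma_{\max}$, and substitution in Theorem 3 gives the first two claims. For (12), if $K\ge2$ then $K\le2(K-1)<T_2$. If $K=1$, then $\Delta>0$ and the right-hand side of (12) exceeds $1$. The case $K=0$ is trivial. □

Once $T_p\ge9$, we have $2^{-p/2}T_p+5/2\le T_p$, so the corollary also gives the bounds of [1, Theorems 7 and 8] as stated there. For small $T_p$, an additive constant cannot be avoided. Choosing $f_{\rm est}$ just below $f(x^0)$ makes $T_p$ arbitrarily small, yet a step is still taken if $\|\nabla f(x^0)\|_\infty>\epsilon$.

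We can now say which parts of the proof in [1] have been removed. The descent estimate obtained from the model (Lemma 2 there) is not needed. Neither is the inequality coupling $\sigma$, $\alpha$, $\overline B$ and $L_i$, nor the conversion of a decrease in $\sigma\|s\|^2$ into one in $\epsilon^2/\sigma$ (Theorem 4 there). Inequality (10) replaces all three. The two step length estimates (in Lemmas 3 and 5 there) become the single estimate (7), and one count serves both tests.

**Remark 1.** *The condition $\sigma_0\le2\sigma_{\max}$ is not stated in [1, Theorem 6], but it is the case $k=0$ of inequality (9) of that paper. Without a restriction on $\sigma_0$, (12) is false. Take $n=q=1$, $f(x)=x^2/2$, $x^0=1$, $\epsilon=1/2$, $f_{\rm est}=-\infty$, $B=0$ and $s=-x^k/(2\sigma_0)$. These steps satisfy (2) and (5). Each lowers $f$ by at least $3(x^k)^2/(8\sigma_0)$ and is accepted. Hence*

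$$x^k=\left(1-\frac1{2\sigma_0}\right)^k\ge1-\frac k{2\sigma_0},$$

*and at least $\sigma_0$ iterations are needed, whereas (12) does not depend on $\sigma_0$. Theorem 3 covers every $\sigma_0\ge1$.*

**Remark 2.** *The other tests in [1, Remarks 1 and 2] are handled in the same way. Put $c=\overline B+\theta$ and add $c/(1-\alpha)$ to the maximum in (6). The proofs of Lemma 2 and Theorem 3 are unaffected by this increase of $\hat\sigma$. For $\sigma\ge\hat\sigma$, (9) now gives $\|g\|\ge(2\sigma-c)\|s\|\ge(1+\alpha)\sigma\|s\|$, so the decrease in (8) is also at least $\alpha\sigma\|s\|^2$. Theorem 3 therefore holds, with $p=2$ and the enlarged $\hat\sigma$, whenever the required decrease lies between the right-hand side of (3) and $\alpha\max\{\epsilon^2/(16\sigma),\sigma\|s\|^2\}$.*

*If the required decrease is $\alpha\sigma\|s\|^2$, use $\epsilon<(2+c)\sigma\|s\|$, which follows from (9) and $\sigma\ge1$. Each accepted step then lowers $f$ by at least $\alpha\epsilon^2/(2(2+c)^2\hat\sigma)$, and the order is $\epsilon^{-(\beta+1)/\beta}$.*

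## 3 Conclusions

Under Assumptions 1–3, the complexity of the method of [1] follows from the residual inequality (9), used once with the triangle inequality and once squared. For large $\sigma$, every admissible step achieves the decrease $\|g\|^2/(4\sigma)$ familiar from exact gradient descent with step size $1/(2\sigma)$. The quadratic model enters only through the norm of its matrix. We have not examined whether the model decrease condition can also be removed from the constrained and multiobjective methods of [2, 8].
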